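\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\boldsymbol{\beta}}
\newcommand{\Bh}{\widehat{\boldsymbol{\beta}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\ConvP}{\overset{P}{\to}}
\newcommand{\ConvD}{\overset{\mathcal{D}}{\to}}

\title{\bf Simplifying the Asymptotic Theory of Learn-As-you-GO (LAGO) Trials Through Center-by-Visit Error Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

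\begin{document}
\maketitle

\begin{abstract}
In a Learn-As-you-GO (LAGO) trial, the intervention package of each stage is chosen from the outcomes of earlier stages. Bui et al.\ (2026) showed that the least squares estimator with fixed center effects is nevertheless asymptotically normal. We give a short, elementary proof. Although the outcomes are dependent, the model errors are exactly independent, and they enter the estimating equations through a fixed number of sums, one for each center and visit. The theorem then follows from the univariate central limit theorem for i.i.d.\ variables and Slutsky's Theorem. The proof treats any number of stages at once, gives consistency as a by-product, and needs neither compactness nor moments beyond the second. Two short additions cover general link functions and binary outcomes. No coupling, empirical process theory, or martingale limit theorem is used.\\\\
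\noindent{\it Keywords:} adaptive designs, asymptotic normality, confounding by indication, fixed effects.
\end{abstract}

\section{Introduction}

Adaptive trials let the data collected so far shape the remainder of a study. In the Learn-As-you-GO (LAGO) design, what changes is the intervention itself: after each stage, the investigators revise the doses of its components, and at the end they analyze all stages together. Later regressors are thus functions of earlier outcomes, and the estimating equations have dependent summands.

\citet{nevo} handled this dependence for binary outcomes by coupling the trial with one whose interventions are fixed at their limits. For continuous outcomes, \citet{bing} proved consistency with Donsker classes. They obtained normality by replacing the later errors with those of the limiting design, applying the central limit theorem (CLT) center by center, and bounding a remainder. \citet{bui} added fixed center effects, which absorb confounding by time-invariant center characteristics. Their main result is their Theorem~3, on asymptotic normality. They first establish consistency from a five-term uniform approximation. They then combine a mean value expansion, error replacement, the Cram\'er--Wold device, the Lyapunov CLT, and a variance calculation for the remainder.

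Outside the LAGO literature, the standard approach to adaptive regression is through martingales \citep{laiwei,zhang}. Applied to LAGO, it would require checking conditional variance and Lindeberg conditions for each linear combination of the score, and then invoking the CLT for martingale arrays \citep{hallheyde}. The dependence is then dealt with inside the proof of that theorem.

This article shows that the main theorem requires neither a limit theorem for dependent variables nor a comparison with a second trial. All participants at one visit to one center share a regressor, which therefore factors out of the sum of their errors. What remains are finitely many independent sums of i.i.d.\ variables. Adaptation affects only the coefficients of these sums. The coefficients converge to constants, so Slutsky's Theorem applies however they depend on the sums.

The ingredients have precedents. That responses retain an independence structure under adaptive allocation is the idea behind \citet{melfi}. For two-stage designs with normal errors and a first stage of fixed size, \citet{lane} and \citet{flournoy} work with stage-wise means, and \citet{lin} use the independence of the standardized stage~2 mean from stage~1. The center-by-center use of the classical CLT appears in \citet{bing}. For nonlinear links we bound a matrix of secant slopes below by the design matrix, as in \citet{filippi}; see also \citet{chen}. For binary outcomes we use the classical device of conditioning a characteristic function on the past. Our contribution is to reduce the LAGO theorems to these elementary steps.

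Section~\ref{sec:notation} states the assumptions and the theorems. Section~\ref{sec:example} illustrates the role of the independence assumption, and Section~\ref{sec:discussion} discusses the scope of the argument. Appendix~\ref{app:linear} contains the complete proof of the main theorem, and Appendix~\ref{app:glm} that of its extensions.

\section{LAGO Notation and Assumptions}\label{sec:notation}

The numbers of stages $K$, centers $J$, and visits are fixed, and the total sample size $n$ tends to infinity. Dependence on $n$ is suppressed. As in \citet{bui}, all statements are conditional on the center effects and on the measured and unmeasured center characteristics $\Z_1,\ldots,\Z_J$.

A \emph{cell} $c=(j,t)$ is a center $j$ at a visit $t$. Let $\mathcal{C}_k$ be the set of cells of stage $k$. Cell $c$ has $n_c$ participants, with outcomes $Y_{ic}$ and counterfactual outcomes $Y_{ic}(\ba)$ under package $\ba\in\mathbb{R}^P$. Let $\bl_c$ be its vector of center indicators and indicators of stages $2,\ldots,K$. The parameter $\B$ consists of the intervention effects $\B_A$, the center effects, and the stage effects, and $\B^*$ is its true value.

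The recommendation for stage $k$ is $\X^{(k)}$, which may have a separate entry for each center. The first recommendation is fixed in advance. Later ones may depend on the history $H^{(k-1)}$ of actual interventions and outcomes in stages $1,\ldots,k-1$, where $H^{(0)}$ is empty. Cell $c\in\mathcal{C}_k$ actually receives $\A_c=h_c(\X^{(k)})$. The function $h_c$ is deterministic and continuous. It may depend on the center characteristics, which is the source of confounding by indication.

\begin{assumption}[Limiting Proportions]\label{as:ratio}
The $n_c$ are nonrandom, and $n_c/n\to\alpha_c\ge0$.
\end{assumption}

\begin{assumption}[Main Model]\label{as:model}
For every cell $c=(j,t)$ and every $\ba$,
\[
Y_{ic}(\ba)=(\ba^\top,\bl_c^\top)\B^*+\epsilon_{ic}(\ba).
\]
The distribution $F_j$ of $\epsilon_{ic}(\ba)$ depends only on $\Z_j$. It has mean $0$ and finite variance $\sigma^2(\Z_j)$, abbreviated $\sigma_c^2$.
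\end{assumption}

\begin{assumption}[Consistency and Conditional Exchangeability]\label{as:exch}
For $c\in\mathcal{C}_k$, $Y_{ic}=Y_{ic}(\A_c)$, and the distribution of $Y_{ic}$ given $\X^{(k)}=\bx$ is that of $Y_{ic}(h_c(\bx))$.
\end{assumption}

\begin{assumption}[Conditional Independence]\label{as:indep}
Given the recommended and actual interventions of stage $k$, the outcomes of stage $k$ are mutually independent.
\end{assumption}

\begin{assumption}[LAGO]\label{as:lago}
Given $\X^{(k)}$, the vector of stage $k$ outcomes is independent of $H^{(k-1)}$.
\end{assumption}

\begin{assumption}[Limiting Recommendations]\label{as:limit}
For each $k$, $\X^{(k)}\ConvP\bx^{(k)}$, a constant.
\end{assumption}

For $c\in\mathcal{C}_k$, define the regressor and its limit, and the corresponding design matrices:
\[
\D_c=\begin{pmatrix}\A_c\\ \bl_c\end{pmatrix},\qquad
\bd_c=\begin{pmatrix}h_c(\bx^{(k)})\\ \bl_c\end{pmatrix},\qquad
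\widehat J=\sum_c\frac{n_c}{n}\D_c\D_c^\top,\qquad
J^*=\sum_c\alpha_c\bd_c\bd_c^\top .
\]
Assumptions~\ref{as:ratio} and~\ref{as:limit} and the continuity of $h_c$ give
\begin{equation}\label{eq:design}
\D_c\ConvP\bd_c,\qquad \widehat J\ConvP J^*.
\end{equation}

\begin{assumption}[No Multicollinearity]\label{as:rank}
$J^*$ is invertible.
\end{assumption}

\begin{remark}\label{rem:match}
Write B1--B11 for Assumptions 1--11 of \citet{bui}. Assumptions~\ref{as:ratio}, \ref{as:lago}, and~\ref{as:limit} are B1, B6, and B7, or their $K$-stage versions. Assumption~\ref{as:model} follows from B2, B8, and B10. Assumption~\ref{as:exch} is B4 and B9, in the combined form used in the conditional expectations of their Appendix~A. Assumption~\ref{as:rank} is implicit in their variance formula.

Assumption~\ref{as:indep} is B5, with the recommendation written explicitly among the conditioning variables. This addition changes nothing if the actual interventions determine the recommendation. Nor does it if B9 is read as a statement about the whole vector of stage $k$ counterfactuals, because the joint distribution of the stage $k$ outcomes given $\X^{(k)}=\bx$ then depends on $\bx$ only through the $h_c(\bx)$. Their error replacement step relies on such a joint reading, and Section~\ref{sec:example} shows that their theorem is false without one.
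\end{remark}

\subsection{Unbiased Estimating Equations for $\B$}

The least squares estimator $\Bh$ solves
\begin{equation}\label{eq:ee}
0=U(\B)=\frac1n\sum_c\sum_{i=1}^{n_c}\D_c\bigl(Y_{ic}-\D_c^\top\B\bigr).
\end{equation}

\begin{theorem}[Unbiased Estimating Equations]\label{th:unbiased}
If Assumptions~\ref{as:model} and~\ref{as:exch} hold and the interventions are bounded, then $\E\,U(\B^*)=0$.
\end{theorem}

Define the observed errors and their scaled \emph{cell sums} by
\[
\epsilon_{ic}=\epsilon_{ic}(\A_c),\qquad S_c=\frac1{\sqrt n}\sum_{i=1}^{n_c}\epsilon_{ic}.
\]
Substituting $Y_{ic}=\D_c^\top\B^*+\epsilon_{ic}$ in equation~\eqref{eq:ee} turns $U(\Bh)=0$ into
\begin{equation}\label{eq:identity}
\widehat J\,\sqrt n\,(\Bh-\B^*)=\sum_c\D_cS_c .
\end{equation}

\subsection{Consistency of $\Bh$}

\begin{theorem}[Consistency]\label{th:consistency}
Under Assumptions~\ref{as:ratio}--\ref{as:rank}, $\Bh\ConvP\B^*$.
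\end{theorem}

Theorem~\ref{th:consistency} needs no separate argument. It follows from the next theorem, whose proof does not use it.

\subsection{Asymptotic Normality of $\Bh$}

\begin{theorem}[Asymptotic Normality]\label{th:main}
Under Assumptions~\ref{as:ratio}--\ref{as:rank},
\[
\sqrt n\,(\Bh-\B^*)\ConvD\mathcal{N}\bigl(0,\,J^{*-1}VJ^{*-1}\bigr),
\qquad V=\sum_c\alpha_c\sigma_c^2\,\bd_c\bd_c^\top .
\]
\end{theorem}

This is Theorem~3 of \citet{bui} together with its extension to $K>2$, without their compactness and $(2+\delta)$-moment conditions. To prove it, Appendix~\ref{app:linear} observes that the errors are independent, applies the classical CLT to each $S_c$, and passes to the limit in equation~\eqref{eq:identity}.

\subsection{Hypothesis Testing, Confidence Sets, and Confidence Bands}

The Wald tests, confidence sets, and confidence bands of \citet{bui} use Theorem~\ref{th:main} with the sandwich estimator $\widehat J^{-1}\widehat V\widehat J^{-1}$, where
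\[
\widehat V=\frac1n\sum_c\D_c\D_c^\top\sum_{i=1}^{n_c}\bigl(Y_{ic}-\D_c^\top\Bh\bigr)^2.
\]
Remark~\ref{rem:sandwich} in Appendix~\ref{app:linear} shows that this estimator is consistent under Assumptions~\ref{as:ratio}--\ref{as:rank}.

\subsection{Extensions to Binary Outcomes and GLMs}

For a generalized linear model (GLM) with link $g$, put $\mu=g^{-1}$ and replace Assumption~\ref{as:model} by the following.

\begin{assumption}[GLM on a Compact Space]\label{as:glm}
The interventions lie in a compact set $\mathcal{A}$, and the parameter space $\mathcal{B}\ni\B^*$ is compact. Let $I$ be the smallest interval containing all $(\ba^\top,\bl_c^\top)\B$ with $\ba\in\mathcal{A}$ and $\B\in\mathcal{B}$. On $I$, the derivative $\mu'$ is continuous and nonzero. Moreover,
\[
Y_{ic}(\ba)=\mu\bigl((\ba^\top,\bl_c^\top)\B^*\bigr)+\epsilon_{ic}(\ba),
\]
and one of two cases holds.
\begin{enumerate}
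\item[(a)] Continuous outcomes: the $\epsilon_{ic}(\ba)$ are as in Assumption~\ref{as:model}. Put $w=\mu'$ and $v_c=\sigma_c^2$.
\item[(b)] Binary outcomes: $Y_{ic}(\ba)\in\{0,1\}$, $\E\,\epsilon_{ic}(\ba)=0$, and $\mu(s)=e^s/(1+e^s)$. Put $w\equiv1$ and $v_c=p_c(1-p_c)$, where $p_c=\mu(\bd_c^\top\B^*)$.
\end{enumerate}
\end{assumption}

The links of \citet{bui} qualify: there $g$ and $\mu$ are both twice differentiable, and $g'(\mu(s))\mu'(s)=1$ rules out $\mu'(s)=0$. In both cases their estimating equations are
\begin{equation}\label{eq:eeglm}
0=U_g(\B)=\frac1n\sum_c\sum_{i=1}^{n_c}w(\D_c^\top\B)\,\D_c\bigl\{Y_{ic}-\mu(\D_c^\top\B)\bigr\}.
\end{equation}

\begin{theorem}[Binary Outcomes and GLMs]\label{th:glm}
Under Assumptions~\ref{as:ratio} and~\ref{as:exch}--\ref{as:glm}, $\E\,U_g(\B^*)=0$. Every estimator $\Bh\in\mathcal{B}$ that solves equation~\eqref{eq:eeglm} with probability tending to one is consistent, and $\sqrt n\,(\Bh-\B^*)\ConvD\mathcal{N}(0,J_g^{-1}V_gJ_g^{-1})$, where
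\[
J_g=\sum_c\alpha_c\,w(\bd_c^\top\B^*)\,\mu'(\bd_c^\top\B^*)\,\bd_c\bd_c^\top,
\qquad
V_g=\sum_c\alpha_c\,w(\bd_c^\top\B^*)^2\,v_c\,\bd_c\bd_c^\top .
\]
In case (b), $V_g=J_g$, so the limiting variance is $J_g^{-1}$.
\end{theorem}

Theorem~\ref{th:glm} contains Theorems~4 and~5 of \citet{bui}. Appendix~\ref{app:glm} proves it from a weighted version of equation~\eqref{eq:identity}.

\section{Illustrative Example: The Role of Joint Independence}\label{sec:example}

This example supports Remark~\ref{rem:match} and is not used in the proofs. It shows that normality can fail if independence is assumed only given the actual interventions, and exchangeability only for one participant at a time.

Take one center, $P=1$, $K=2$, and $\B^*=0$. Cell~1 is in stage~1, cells 2 and~3 are in stage~2, and each has $n/3$ new participants. The center ignores the recommendations and implements $\A_1=\A_2=0$ and $\A_3=1$. The three regressors are then constant and linearly independent. Let $e_1,e_2,e_3$ be independent standard normal vectors of length $n/3$, and let $s_c$ be the sign of the sum of the entries of $e_c$. Under every package, let the error vectors of the three cells be
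\[
e_1,\qquad e_2,\qquad s_1s_2s_3\,e_3 .
\]
Recommend $\X^{(2)}=(1+s_1)/n$, a function of the stage~1 outcomes that tends to $0$.

The product $s_1s_2s_3$ is a fair sign independent of $(e_1,e_3)$, and also of $(e_2,e_3)$. Hence the three error vectors are standard normal and pairwise independent. In particular, the errors within each stage are mutually independent, and each stage~2 error is independent of $\X^{(2)}$. Given $\X^{(2)}$, the stage~2 errors are functions of $(e_2,e_3)$, so LAGO Assumption~\ref{as:lago} holds too.

However, $S_1S_2S_3>0$ almost surely. By equation~\eqref{eq:identity}, the conclusion of Theorem~\ref{th:main} would make $S_1,S_2,S_3$ converge jointly to independent $\mathcal{N}(0,1/3)$ variables, whose product is negative with probability $1/2$. The conclusion therefore fails.

\section{Discussion}\label{sec:discussion}

Earlier LAGO proofs replace the random regressors by their limits while the score is still a sum over $n$ participants, and must then control the error of doing so. After summing within cells, the same passage to the limit involves a fixed number of terms and is an instance of Slutsky's Theorem. For the linear model, no expansion, uniform convergence, or remainder estimate is left, and the only CLT needed is the one for i.i.d.\ real variables.

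The argument relies on a fixed number of cells with nonrandom sizes, as does the theory of \citet{bui}. It does not cover a growing number of centers or packages revised after every participant. For such designs, martingale methods remain the natural tool.

\bigskip
\centerline{\large\bf Supplementary Materials}

\textbf{Summary}: Appendix~\ref{app:linear} treats the linear model and Appendix~\ref{app:glm} its extensions, each for all $K$. Besides the Continuous Mapping Theorem and the weak law of large numbers, they use three textbook facts \citep[Chapter~2]{vdv}.
\begin{itemize}
\item \emph{Classical CLT.} If $\xi_1,\xi_2,\ldots$ are i.i.d.\ with mean $0$ and variance $\sigma^2<\infty$, then $m^{-1/2}\sum_{i\le m}\xi_i\ConvD\mathcal{N}(0,\sigma^2)$.
\item \emph{Slutsky's Theorem.} If random vectors satisfy $T_n\ConvD T$ and random matrices satisfy $M_n\ConvP M$, a constant, then $M_nT_n\ConvD MT$. No independence is required.
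\item \emph{L\'evy's Continuity Theorem.} $T_n\ConvD T$ if and only if the characteristic functions of the $T_n$ converge pointwise to that of $T$. In particular, independent coordinates that converge separately converge jointly, to independent limits.
\end{itemize}

\appendix

\section{Proofs of Theorems \ref{th:unbiased}, \ref{th:consistency}, and \ref{th:main}}\label{app:linear}

\subsection{Proof of Unbiased Estimating Equations Theorem \ref{th:unbiased}}

\begin{proof}
For $c\in\mathcal{C}_k$, $\D_c$ is a bounded function of $\X^{(k)}$, and $\E(\epsilon_{ic}\mid\X^{(k)})=0$ by Assumptions~\ref{as:model} and~\ref{as:exch}. So every term $\D_c\epsilon_{ic}$ of $U(\B^*)$ has mean $0$.
\end{proof}

\subsection{Proof of Consistency and Asymptotic Normality Theorems \ref{th:consistency} and \ref{th:main}}\label{app:main}

\begin{proof}
\emph{Step 1: The errors are independent.} Consider the distribution of the stage $k$ errors given $(\X^{(k)},H^{(k-1)})$. By LAGO Assumption~\ref{as:lago}, $H^{(k-1)}$ can be dropped from the conditioning. Given $\X^{(k)}$, which determines the actual interventions, these errors are independent (Assumption~\ref{as:indep}), and each one in center $j$ has distribution $F_j$ (Assumptions~\ref{as:model} and~\ref{as:exch}). This product distribution does not involve the conditioning variables. The stage $k$ errors therefore have it unconditionally and are independent of $H^{(k-1)}$, which determines all earlier errors. As this holds for every $k$, all $n$ errors are mutually independent.

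\emph{Step 2: The cell sums converge.} By Step~1, the $S_c$ are independent, and each is $n^{-1/2}$ times a sum of $n_c$ i.i.d.\ variables with distribution $F_j$. If $\alpha_c>0$, the classical CLT gives $S_c\ConvD\mathcal{N}(0,\alpha_c\sigma_c^2)$. If $\alpha_c=0$, the same holds because $\E S_c^2=\sigma_c^2n_c/n\to0$. Hence
\begin{equation}\label{eq:cells}
(S_c)_c\ConvD(G_c)_c,\qquad G_c\sim\mathcal{N}(0,\alpha_c\sigma_c^2)\text{ independent}.
\end{equation}

\emph{Step 3: Solve for $\Bh$.} By equation~\eqref{eq:design} and Assumption~\ref{as:rank}, $\widehat J$ is invertible with probability tending to one. Solving equation~\eqref{eq:identity} on that event, and applying Slutsky's Theorem with equations~\eqref{eq:design} and~\eqref{eq:cells}, gives
\[
\sqrt n\,(\Bh-\B^*)=\widehat J^{-1}\sum_c\D_cS_c\;\ConvD\;J^{*-1}\sum_c\bd_cG_c\sim\mathcal{N}\bigl(0,J^{*-1}VJ^{*-1}\bigr).
\]
This is Theorem~\ref{th:main}. Dividing by $\sqrt n$ gives Theorem~\ref{th:consistency}.
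\end{proof}

\begin{remark}\label{rem:sandwich}
Put $\Delta_c=\D_c^\top(\Bh-\B^*)$, so that $\Delta_c\ConvP0$. Then
\[
\frac1n\sum_i\bigl(Y_{ic}-\D_c^\top\Bh\bigr)^2=\frac1n\sum_i\epsilon_{ic}^2-\frac{2\Delta_cS_c}{\sqrt n}+\frac{n_c}{n}\Delta_c^2\ConvP\alpha_c\sigma_c^2,
\]
by the weak law of large numbers if $\alpha_c>0$ and by Markov's inequality if $\alpha_c=0$. With equation~\eqref{eq:design}, this gives $\widehat V\ConvP V$.
\end{remark}

\section{Proof of Theorem \ref{th:glm} for Binary Outcomes and GLMs}\label{app:glm}

Now $\epsilon_{ic}=Y_{ic}-\mu(\D_c^\top\B^*)$, and $S_c$ is defined from these errors as before. Unbiasedness follows as for Theorem~\ref{th:unbiased}, since $w(\D_c^\top\B^*)\D_c$ is a bounded function of $\X^{(k)}$.

\subsection{Proof of Convergence of the Cell Sums}

We claim that
\begin{equation}\label{eq:cellsglm}
(S_c)_c\ConvD(G_c)_c,\qquad G_c\sim\mathcal{N}(0,\alpha_cv_c)\text{ independent}.
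\end{equation}

\begin{proof}
In case (a), Steps~1 and~2 of Appendix~\ref{app:main} apply unchanged.

In case (b), fix real numbers $u_c$, write $\iota=\sqrt{-1}$, and put
\[
W_k=\exp\Bigl(\iota\sum_{c\in\mathcal{C}_k}u_cS_c\Bigr),\qquad
\phi_k=\exp\Bigl(-\frac12\sum_{c\in\mathcal{C}_k}\alpha_cv_cu_c^2\Bigr).
\]
By Assumptions~\ref{as:exch}--\ref{as:lago}, given $(\X^{(k)},H^{(k-1)})$ the stage $k$ outcomes are independent Bernoulli variables. Their success probabilities $\pi_c=\mu(\D_c^\top\B^*)$ converge in probability to $p_c$. Since $|\epsilon_{ic}|\le1$ and $|e^{\iota y}-1-\iota y+y^2/2|\le|y|^3$ for real $y$,
\[
\Phi_k:=\E\bigl(W_k\mid\X^{(k)},H^{(k-1)}\bigr)=\prod_{c\in\mathcal{C}_k}\Bigl(1-\frac{u_c^2\pi_c(1-\pi_c)}{2n}+r_c\Bigr)^{n_c},
\qquad |r_c|\le\frac{|u_c|^3}{n^{3/2}}.
\]
Thus $\Phi_k\ConvP\phi_k$, and $\E|\Phi_k-\phi_k|\to0$ because $|\Phi_k|\le1$. The product $W_1\cdots W_{k-1}$ is a function of $H^{(k-1)}$ with modulus one, so
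\[
\bigl|\E(W_1\cdots W_k)-\phi_k\,\E(W_1\cdots W_{k-1})\bigr|\le\E|\Phi_k-\phi_k|\to0 .
\]
By induction, $\E(W_1\cdots W_K)\to\phi_1\cdots\phi_K$. L\'evy's Continuity Theorem gives equation~\eqref{eq:cellsglm}.
\end{proof}

\subsection{Proof of Consistency and Asymptotic Normality of $\Bh$}

\begin{proof}
Work on the event $U_g(\Bh)=0$, whose probability tends to one. Put
\[
w_c=w(\D_c^\top\Bh),\qquad
m_c=\int_0^1\mu'\bigl(\D_c^\top\B^*+r\,\D_c^\top(\Bh-\B^*)\bigr)\,dr ,
\]
so that $\mu(\D_c^\top\Bh)-\mu(\D_c^\top\B^*)=m_c\D_c^\top(\Bh-\B^*)$. Equation~\eqref{eq:eeglm} then reads
\begin{equation}\label{eq:identityglm}
\widehat M\,\sqrt n\,(\Bh-\B^*)=\sum_cw_c\D_cS_c,
\qquad \widehat M=\sum_c\frac{n_c}{n}\,w_cm_c\,\D_c\D_c^\top .
\end{equation}

On the compact interval $I$, the functions $w$ and $\mu'$ are continuous, nonzero, and of the same sign. So there are constants $\kappa>0$ and $C$ with $w_cm_c\ge\kappa$ and $|w_c|\le C$. The smallest eigenvalue of the symmetric matrix $\widehat M$ is then at least $\kappa\lambda_{\min}(\widehat J)$, and equation~\eqref{eq:identityglm} yields
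\[
\kappa\,\lambda_{\min}(\widehat J)\,\sqrt n\,\|\Bh-\B^*\|\le C\sum_c\|\D_c\|\,|S_c| .
\]
The right side is bounded in probability by equations~\eqref{eq:design} and~\eqref{eq:cellsglm}, and $\lambda_{\min}(\widehat J)\ConvP\lambda_{\min}(J^*)>0$. Hence $\Bh\ConvP\B^*$.

By continuity, $w_c\ConvP w(\bd_c^\top\B^*)$ and $m_c\ConvP\mu'(\bd_c^\top\B^*)$. Therefore $\widehat M\ConvP J_g$, which is invertible because $\lambda_{\min}(J_g)\ge\kappa\lambda_{\min}(J^*)$. Slutsky's Theorem applied to equation~\eqref{eq:identityglm} gives
\[
\sqrt n\,(\Bh-\B^*)\ConvD J_g^{-1}\sum_cw(\bd_c^\top\B^*)\,\bd_cG_c\sim\mathcal{N}\bigl(0,J_g^{-1}V_gJ_g^{-1}\bigr).
\]
In case (b), $w\equiv1$ and $\mu'=\mu(1-\mu)$, so $V_g=J_g$.
\end{proof}

\end{document}
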